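# HOW SMALL CAN THE STRUCTURAL ENTROPY OF A GRAPH ATTENTION HEAD BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Structural entropy regularization penalizes the weight that a graph neural network places on cross-class edges. In a graph attention network (GAT) these weights are not free parameters, because all nodes share one ranking of their neighbors. We determine how far the penalty can fall on a balanced stochastic block model with large average degree $d$ and homophily $h$, when the head may use arbitrary node representations. With two classes, the optimum has order $d^{-(1-\kappa)/(1+\kappa)}$, where $\kappa$ is the negative slope of the LeakyReLU. A standard head can therefore remove all but a $d^{-2/3}$ fraction of its attention from cross-class edges, up to constants, and no more. With three or more classes, the optimal cross-class mass is $\Theta((1-h)^2)$, however large the degree. The obstruction is the number of slopes of the activation: $c$ classes can be separated exactly when there are at least $c$ slopes, and we give the exact exponent for every finite set of slopes. We also determine the trade-off between structural entropy and thresholded structural complexity. The results cover all densities from large constant degree to the complete graph.

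## 1 INTRODUCTION

Graph attention lets each node decide how much to take from each neighbor (Veličković et al., 2018). In node classification, one hopes that this freedom is used to discard messages from other classes. Anonymous (2027) turns that hope into a training objective. That work measures message passing by its structural complexity, the number of effective aggregation relations, and controls the cross-class part through a class-aware structural entropy. A convolutional network is given one mask parameter per edge for this purpose. A GAT must lower the penalty through its own attention coefficients, which have only two degrees of freedom per node. This leads to our question: *How small can a graph attention head make its class-aware structural entropy?*

Existing theory suggests that little can be gained. Brody et al. (2022) show that GAT attention is static: all nodes rank their neighbors in the same order. Fountoulakis et al. (2023) observe that separating same-class from cross-class edges is an XOR problem, and they use a richer scoring function to solve it. However, both arguments concern individual edges. Structural entropy concerns total mass, and many light edges can outweigh a few heavy ones.

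We show that this distinction decides the answer. With two classes, a standard GAT head can make its cross-class mass vanish as the degree grows, and we find the optimal rate. With three or more classes, it can square the fraction $1-h$ of cross-class mass that uniform averaging incurs, and it cannot do better by more than an absolute factor. The lower bounds hold simultaneously for all node representations, including those computed from the whole graph and all the labels. Neither depth nor training can avoid them.

We then ask what low structural entropy costs. It forces a constant fraction of the nodes to concentrate their attention, at a rate that we also determine up to constants.

## 2 PRELIMINARIES

**Notation.** The node set $V$ consists of $c\ge2$ classes $V_1,\dots,V_c$ of size $N$, and $n=cN$. Distinct nodes are joined independently, with probability $p\in(0,1]$ within a class and $q\in(0,1]$ across classes. The neighborhood $\mathcal N(v)$ includes $v$. The degree and homophily parameters are
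$$d=N\big(p+(c-1)q\big),\qquad h=\frac{p}{p+(c-1)q}.$$
We fix $c$ and $h\in(0,1)$, while $d$ may be constant or grow with $N$. "With high probability" (w.h.p.) refers to $N\to\infty$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on parameters declared fixed.

**Structural Entropy and Structural Complexity.** A *head* is a row-stochastic matrix $\alpha$ with $\alpha_{vu}=0$ for $u\notin\mathcal N(v)$. The cross-class mass of a node $v\in V_i$, and its average, are
$$\lambda_v=\sum_{u\notin V_i}\alpha_{vu},\qquad \Gamma(\alpha)=\frac1n\sum_v\lambda_v .$$
The class-aware structural entropy of Anonymous (2027) has the form of the module term in the structural entropy of Li & Pan (2016). Every class has volume $N$ under a head, so at the true labels it equals
$$\mathcal L_{\rm SE}(\alpha)=-\sum_{i=1}^c\frac{\sum_{v\in V_i}\lambda_v}{n}\log\frac Nn=\Gamma(\alpha)\log c .$$
We therefore state all results for $\Gamma$. The structural complexity at threshold $\tau$ is $\eta_\tau(\alpha)=|\{(v,u):\alpha_{vu}\ge\tau\}|$.

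**Graph Attention.** A GAT head with negative slope $\kappa\in(0,1)$ has
$$\alpha_{vu}\propto\exp\big(\max\{a_v+b_u,\ \kappa(a_v+b_u)\}\big),\qquad u\in\mathcal N(v).\tag{1}$$
In a network, $a_v$ and $b_u$ are linear functions of node representations. We allow all $a,b\in\mathbb R^V$, chosen after seeing the graph and the labels. This is exactly the set of heads that some representation realizes.

**Theory of Graph Attention.** The closest earlier result is the ranking theorem of Brody et al. (2022). They also note that the receiving node affects only the sharpness of its attention, and our constructions exploit precisely this freedom. On block models with Gaussian features, Fountoulakis et al. (2023) prove that a two-layer scoring network separates the edges when the features are strong. They also prove that most GAT coefficients are nearly uniform when the features are weak. Javaloy et al. (2023) and Ma et al. (2025) analyze further scoring rules in such models, and Mustafa & Burkholz (2024) study the difficulty of switching off aggregation in GATs. To our knowledge, earlier work gives neither a GAT head with vanishing cross-class mass at fixed homophily nor a lower bound on this mass that holds for all features.

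## 3 STRUCTURAL ENTROPY AND GRAPH ATTENTION

In this section, we place GAT in a family of heads indexed by their slopes and determine the optimum for each member. All proofs are in Appendix A.

### 3.1 Heads with a Given Set of Slopes

A head is *static* if there are scores $b\in\mathbb R^V$ and nondecreasing functions $g_v:\mathbb R\to[0,\infty)$ such that $\alpha_{vu}=g_v(b_u)$ for $u\in\mathcal N(v)$. For a finite nonempty set $S\subset(0,\infty)$, it is an *$S$-head* if
$$g_v(x)=\max_{s\in S}w_{v,s}e^{sx},\qquad w_{v,s}>0 .$$
The GAT heads are exactly the $\{\kappa,1\}$-heads, since the ratio $w_{v,1}/w_{v,\kappa}=e^{(1-\kappa)a_v}$ in Eq. (1) is arbitrary.

We say that $v$ *uses slope $s$* if $\alpha_{vu}\propto e^{sb_u}$. Any node can do so by making its other coefficients small. Let $\Gamma^*_S$ be the infimum of $\Gamma$ over $S$-heads, and write $\Gamma^*_{\rm GAT}=\Gamma^*_{\{\kappa,1\}}$.

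### 3.2 How the Slopes Determine the Optimum

If $|S|\ge c$, define
$$\gamma(S,c)=\max_{s_1<\dots<s_c\ \text{in}\ S}\ \left(\sum_{j=1}^{c-1}\frac{s_{j+1}+s_j}{s_{j+1}-s_j}\right)^{-1}\in(0,1).\tag{2}$$
If $|S|<c$, set $\gamma(S,c)=0$.

**Theorem 1.** *Fix $c$, $h$ and $S$. There is $d_0$ such that, for $d\ge d_0$, w.h.p.*
$$\Gamma^*_S\asymp d^{-\gamma(S,c)}.$$
*The upper bound is attained with scores and slopes that do not depend on the edges.*

### 3.3 Few Heavy Edges Against Many Light Ones: Implications of the Analysis

The mechanism is easiest to see for a GAT with two classes. Give every node of $V_1$ weight $e^{b}=1$. In $V_2$, give a large weight $W$ to a few *landmarks*, about one per neighborhood, and negligible weight to the other nodes.

A node of $V_2$ uses slope $1$. Its landmark outweighs its neighbors in $V_1$, leaving cross-class mass about $d/W$. A node of $V_1$ uses slope $\kappa$. It also ranks the landmark first, but its many neighbors in $V_1$ now dominate, leaving about $W^\kappa/d$. The two errors balance at $W=d^{2/(1+\kappa)}$. This is the familiar competition between energy and entropy, with the slope as inverse temperature.

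The complete graph shows why each slope can serve only one class. Let $\pi_s(u)\propto e^{sb_u}$ be a probability distribution on $V$. Since rows sum to one, $\alpha_{vu}\le\sum_s\pi_s(u)$, and averaging gives $\Gamma\ge1-|S|/c$. On a sparse graph this argument fails. Every node has its own normalization, and the parameters can be fitted to the observed edges. The main work in our lower bounds is to show that such fitting does not change the order of the optimum.

### 3.4 Architectural Instantiations

**GAT with Two Classes.** Taking $S=\{\kappa,1\}$ gives the following rate.

**Corollary 1.** *Fix $c=2$, $h$ and $\kappa$. For $d\ge d_0$, w.h.p. $\Gamma^*_{\rm GAT}\asymp d^{-(1-\kappa)/(1+\kappa)}$. For the standard value $\kappa=0.2$, the rate is $d^{-2/3}$.*

**GAT with Three or More Classes.** Here Theorem 1 gives a positive floor. The next result identifies it up to a factor that is independent of $c$, $h$ and $\kappa$.

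**Theorem 2.** *Fix $c\ge3$, $h$, $\kappa$ and $\varepsilon>0$. There is $d_0$ such that, for $d\ge d_0$, w.h.p.*
$$10^{-6}(1-h)^2\ \le\ \Gamma^*_{\rm GAT}\ \le\ (1+\varepsilon)(1-h)^2 .$$

We have not optimized the lower constant. The square arises because each node has two attempts. If its highest-ranked neighbor is in its own class, it attends sharply to that neighbor. This fails with probability about $1-h$, and the node then averages almost uniformly, at cost $1-h$.

**General Static Attention.** A shared ranking alone creates no floor, but it does limit the rate.

**Proposition 1.** *Fix $c$, $h$ and $\gamma'<1/(c-1)$. For $d\ge d_0$, w.h.p. every static head has $\Gamma\gtrsim d^{-1/(c-1)}$, and some static head has $\Gamma\lesssim d^{-\gamma'}$.*

By comparison, dot-product attention applied to scaled one-hot labels has infimum $0$ at every degree.

## 4 THE COST IN STRUCTURAL COMPLEXITY

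The construction in Section 3.3 makes one class rely on very few neighbors. We now show that such concentration is necessary.

**Theorem 3.** *Fix $c$, $h$ and $S$ with $|S|\ge c$. There is $\delta_0>0$ such that every fixed $\delta\in(0,\delta_0]$ admits a constant $A$ with the following property. If $A/d\le\tau\le2$, then w.h.p.*
$$\inf\big\{\Gamma(\alpha):\ \alpha\text{ is an $S$-head with }\eta_\tau(\alpha)\le\delta n\big\}\ \asymp\ (\tau d)^{-\gamma(S,c)} .$$

At $\tau=2$ the constraint is void, which recovers Theorem 1 for $|S|\ge c$.

For a standard two-class GAT, reaching a small value $\Gamma\le\epsilon$ requires $\Omega(n)$ coefficients that exceed the uniform value $1/d$ by a factor of order $\epsilon^{-3/2}$. Thus, at thresholds well above $1/d$, lowering the structural entropy far enough forces the structural complexity *up* from its value under uniform attention. This is compatible with the decrease in effective edges reported by Anonymous (2027), since concentration can lower the count at a small threshold while raising it at a large one.

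## 5 CONCLUSION

We determined the least class-aware structural entropy of a GAT head on balanced block models, up to constants. It vanishes polynomially in the degree for two classes and has a floor of order $(1-h)^2\log c$ otherwise. The floor comes from the two slopes of the LeakyReLU, and it disappears for static heads with $c$ slopes.

These results describe what a head can represent when the entropy is evaluated at the true labels. The upper bounds use representations that reveal the labels. We make no claim that gradient descent finds these heads or that they maximize accuracy.

## A THEORETICAL PRELIMINARIES AND PROOFS

Besides the Chernoff and Hoeffding bounds, we use two standard facts.

- **Harris's inequality** (Harris, 1960). Increasing functions of independent Bernoulli variables are nonnegatively correlated.
- **Doob's inequality for averages.** If $B(t)$ is the sum of the first $t$ terms of an i.i.d. Bernoulli($p$) sequence, then $\Pr(\sup_{t\ge1}B(t)/t>x)\le p/x$.

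### A.1 Neighborhoods Under an Arbitrary Ranking

Let $p_{ii}=p$ and $p_{ij}=q$ for $i\ne j$. Put
$$\bar p=\max(p,q),\qquad \underline p=\min(p,q),\qquad \rho=q/\bar p,\qquad k=\lceil 1/(2\bar p)\rceil .$$
The ratios $\rho$ and $\bar p/\underline p$ depend only on $c$ and $h$. Moreover,
$$\bar p(k-1)\le\tfrac12\le\bar pk\le1,\qquad d/c\le\bar pN\le d .$$

An *ordering* consists of a linear order on each class. Let $V_j[t]$ be the first $t$ nodes of $V_j$, and let $n_j(v,t)=|\mathcal N(v)\cap V_j[t]|$.

Given an integer $L$, put $K=Lk$ and $T=\{k-1,k,2k,\dots,Lk\}$, and let $\mathbf n(v)=(n_j(v,t))_{j\in[c],\,t\in T}$. Call $v\in V_i$ *regular* if
$$\tfrac14p_{ij}t\le n_j(v,t)\le5p_{ij}t\qquad\text{for all $j$ and all }K\le t\le N .$$
Let $\mathbf B^i=(B_j(t))_{j\in[c],\,t\in T}$, where the $B_j$ are partial sums of independent Bernoulli($p_{ij}$) sequences.

**Lemma 1.** *Fix $c$, $h$ and $\delta\in(0,1)$. There is $L$ such that every integer $M$ admits a $d_0$ with the following property. Let $d\ge d_0$, and let $\mathcal F$ be a nonrandom family of at most $M$ functions with values in $[0,1]$. Then w.h.p., for every ordering, every $i$ and every $F\in\mathcal F$,*
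$$\frac1N\sum_{v\in V_i\ \mathrm{regular}}F(\mathbf n(v))\ \ge\ \mathbb EF(\mathbf B^i)-\delta .$$

*Proof.* We first count the irregular nodes. Temporarily keep each self-loop independently with probability $p$, which lowers each count by at most one.

For $U\subseteq V_i$ and $U'\subseteq V_j$, the number of adjacent pairs in $U\times U'$ is a sum of independent $[0,2]$-valued variables with mean $\mu=p_{ij}|U||U'|$. It leaves $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/16}$. There are at most $c^24^N$ pairs of sets, so w.h.p. this happens for no pair with $\mu\ge32N$. It follows that, for every $U'$, at most $64N/(p_{ij}|U'|)$ nodes of $V_i$ have a number of neighbors in $U'$ outside $[\frac12p_{ij}|U'|,\,2p_{ij}|U'|]$.

Apply this to the prefixes $V_j[t]$ with $t=K,2K,4K,\ldots\le N$ and with $t=N$. At most
$$\frac{192\,cN}{\underline pK}\le\frac{384\,c\,\bar p}{\underline p\,L}\,N$$
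nodes are exceptional. Choose $L$ so that this is at most $\delta N/3$ and $\underline pK\ge1$. Every $t\in[K,N]$ lies between two listed values whose ratio is at most $2$. Hence all other nodes are regular once the loops are restored.

Next, fix the sets $V_j[t]$ for all $j$ and all $t\in T$. There are at most $(e(L+1)N/K)^{cK}$ choices. Since $K/N\le cL/d$, for large $d$ this number is at most $e^{\delta^2N/9}$, and $K\le\delta N/3$.

For a fixed choice, the vectors $\mathbf n(v)$ with $v\in V_i\setminus V_i[K]$ depend on disjoint sets of edges and are copies of $\mathbf B^i$. By Hoeffding's inequality, the sum of $F$ over these nodes is at least $(N-K)\mathbb EF-\delta N/3$, except with probability $e^{-2\delta^2N/9}$. A union bound and the removal of the irregular nodes finish the proof. □

Call $v\in V_i$ *light* if $n_i(v,k-1)=0$ and $n_i(v,t)\le8\bar pt$ for all $t$. For $J\subseteq[c]$ and $\mathbf t\in\{k,\dots,N\}^J$, define
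$$F_{J,\mathbf t}(v)=\min\Big\{1,\ \sum_{j\in J}\frac{n_j(v,t_j)}{\bar p\,t_j}\Big\}.$$

**Lemma 2.** *There are $\delta_1>0$, $C_1\ge1$ and $d_0$, depending only on $c$ and $h$, such that for $d\ge d_0$ the following hold w.h.p. for every ordering and every $i$.*

*(a) At least $\delta_1N$ light nodes $v\in V_i$ satisfy $n_j(v,t)\ge\bar pt/C_1$ for all $j\ne i$ and all $k\le t\le N$.*

*(b) If $c\ge3$, then for all $J,J'\subseteq[c]\setminus\{i\}$ of size $\lfloor c/3\rfloor$ and all $\mathbf t,\mathbf t'$,*
$$\frac1N\sum_{v\in V_i\ \mathrm{light}}F_{J,\mathbf t}(v)\,F_{J',\mathbf t'}(v)\ \ge\ \frac{(1-h)^2}{9000}.$$

*Proof.* Set $\delta_1=\frac18(1-e^{-\rho/2})^{c-1}$. We apply Lemma 1 with $\delta=\min\{\delta_1,(1-h)^2/9000\}$.

Let $E_i$ be the event that $B_i(k-1)=0$ and $B_i(t)\le4\bar pt$ for all $t\in T$. A union bound and Doob's inequality give $\Pr(E_i)\ge1-\frac12-\frac14=\frac14$. A regular node whose counts satisfy $E_i$ is light: for $k\le t\le K$, round $t$ up to a multiple of $k$, and for $t\ge K$ use regularity.

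(a) The event that $E_i$ holds and $B_j(k)\ge1$ for all $j\ne i$ has probability at least $2\delta_1$. By Lemma 1, at least $\delta_1N$ regular nodes satisfy it. For such a node and $j\neq i$, we have $n_j(v,t)\ge1\ge\bar pt/L$ when $k\le t\le K$, and $n_j(v,t)\ge\rho\bar pt/4$ when $t\ge K$. Take $C_1=\max(L,4/\rho)$.

(b) For $j\in J$ with $t_j<K$, put $\hat t_j=k\lfloor t_j/k\rfloor$ and $\xi_j=B_j(\hat t_j)/(2\bar p\hat t_j)$. For $t_j\ge K$, put $\xi_j=\rho/4$. Evaluated on the counts of a regular node $v$, we have $\xi_j\le n_j(v,t_j)/(\bar pt_j)$.

The $\xi_j$ are independent and have mean at least $\rho/4$. Each has variance at most its mean, because $2\bar p\hat t_j\ge1$. Also $|J|\ge(c-1)/4$ and $(c-1)\rho\ge1-h$. Thus $X=\sum_{j\in J}\xi_j$ has mean $\mu\ge(1-h)/16$ and variance at most $\mu$. By the Cauchy–Schwarz inequality,
$$\mathbb E\min(1,X)\ \ge\ \mathbb E\frac X{1+X}\ \ge\ \frac{\mu^2}{\mathbb E[X(1+X)]}\ \ge\ \frac{\mu}{2+\mu}\ \ge\ \frac{1-h}{33}.$$

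Define $X'$ in the same way from $J'$ and $\mathbf t'$. The pair $(X,X')$ is independent of $E_i$, so Harris's inequality gives
$$\mathbb E\big[\mathbf 1_{E_i}\min(1,X)\min(1,X')\big]\ \ge\ \frac{(1-h)^2}{4356}\ \ge\ \frac{2(1-h)^2}{9000}.$$
At most $c(L+1)^{2c}$ functions arise in this way, so Lemma 1 applies to all of them. □

### A.2 Proofs of the Lower Bounds

We work on the event of Lemma 2. The rest of the argument is deterministic.

Given a static head, order each class by decreasing score, $b_{j,1}\ge\dots\ge b_{j,N}$. For a nondecreasing $g\ge0$, let $\Delta_{j,t}=g(b_{j,t})-g(b_{j,t+1})\ge0$, with the convention $g(b_{j,N+1})=0$. For a truncation level $r\in\{k,\dots,N\}$, summation by parts gives
$$\sum_{u\in\mathcal N(v)\cap V_j}g(b_u)=\sum_{t=1}^Nn_j(v,t)\Delta_{j,t},\qquad M_j(g):=\bar p\sum_{t=1}^Ng(b_{j,\max(t,r)})=\sum_{t=r}^N\bar pt\,\Delta_{j,t}.\tag{3}$$
The functionals $M_j$ are common to all receiving nodes. They take the place of the common normalization on the complete graph.

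**Lemma 3.** *Let $c/d\le\tau\le2$ and $r=\max\{k,\lceil1/(16\bar p\tau)\rceil\}$, so that $1\le N/r\le16\tau d$. Suppose that a static head has $\eta_\tau\le\delta_1N/2$ and*
$$\epsilon:=64\,c\,C_1\Gamma/\delta_1<1 .$$
*Then every class $V_i$ contains a node $v$ with*
$$M_i(g_v)>0\qquad\text{and}\qquad\sum_{j\ne i}M_j(g_v)\le\epsilon M_i(g_v).\tag{4}$$

*Proof.* At least $\delta_1N/2$ of the nodes in Lemma 2(a) have all their coefficients below $\tau$. One of them has $\lambda_v\le2c\Gamma/\delta_1=\epsilon/(32C_1)\le\frac14$. By Eq. (3) and Lemma 2(a),
$$\sum_{j\ne i}M_j(g_v)\le C_1\lambda_v\le\epsilon/32 .$$

If $r=k$, this node has no neighbor in $V_i[r-1]$. Otherwise it has at most $8\bar p(r-1)\le1/(2\tau)$ of them. In both cases they receive mass at most $\frac12$. By lightness and Eq. (3), its other neighbors in $V_i$ receive mass at most $8M_i(g_v)$. Hence $1\le\frac14+\frac12+8M_i(g_v)$, that is, $M_i(g_v)\ge1/32$. □

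**Lower bounds in Theorems 1 and 3.** Take $\delta_0=\delta_1/(2c)$. For Theorem 1 take $\tau=2$, so that $\eta_\tau=0$. Consider an $S$-head with $\eta_\tau\le\delta_0n$, and let $\epsilon$ be as in Lemma 3. If $|S|\epsilon\ge1$, then $\Gamma\gtrsim1$ and we are done. Assume therefore that $|S|\epsilon<1$.

Write $M_j(s)$ for $M_j(x\mapsto e^{sx})$, which is positive. For the node $v\in V_i$ given by Lemma 3, let $s_i$ maximize $w_{v,s}M_i(s)$. Then
$$M_i(g_v)\le|S|\,w_{v,s_i}M_i(s_i),\qquad M_j(g_v)\ge w_{v,s_i}M_j(s_i).$$
With $e^{-z}=|S|\epsilon<1$, Eq. (4) gives
$$M_j(s_i)\le e^{-z}M_i(s_i)\qquad(j\ne i).\tag{5}$$
In particular, the $s_i$ are distinct. This is impossible if $|S|<c$, which settles that case.

Otherwise, relabel the classes so that $s_1<\dots<s_c$. Consider the distribution on $t\in[N]$ proportional to $\exp(s_jb_{j,\max(t,r)})$. Let $H_j$ be its entropy, and let $\beta_j$ be the mean of $b_{j,\max(t,r)}$ under it. Its largest probability occurs at least $r$ times, so
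$$\log r\le H_j\le\log N .$$
Jensen's inequality gives $\log(M_j(s)/\bar p)\ge H_j+s\beta_j$, with equality at $s=s_j$. Thus Eq. (5) implies
$$H_j+s_i\beta_j\le H_i+s_i\beta_i-z\qquad(j\ne i).$$

For consecutive classes, put $x=H_j-H_{j+1}$ and $y=\beta_{j+1}-\beta_j$. The two corresponding inequalities are $x\ge z+s_jy$ and $s_{j+1}y\ge z+x$. Eliminating $y$ yields
$$H_j-H_{j+1}\ \ge\ z\,\frac{s_{j+1}+s_j}{s_{j+1}-s_j}.$$
Summing over $j$ gives $\log(N/r)\ge z/\gamma(S,c)$. Hence $|S|\epsilon\ge(16\tau d)^{-\gamma(S,c)}$. □

**Lower bound in Proposition 1.** Take $\tau=2$ in Lemma 3, and assume $\epsilon<1$, since otherwise $\Gamma\gtrsim1$.

On the finite set of scores, each $g_v$ is a nonnegative combination of the functions $\mathbf 1\{x\ge\theta\}$. Since $M_j$ is linear, Eq. (4) holds for one of these functions. Call its threshold $\theta_i$.

The quantity $m_j(\theta)=M_j(\mathbf 1\{x\ge\theta\})$ is nonincreasing in $\theta$, and its nonzero values lie in $[\bar pr,\bar pN]$. Relabel so that $\theta_1\ge\dots\ge\theta_c$. Then
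$$m_j(\theta_j)\le m_j(\theta_{j+1})\le\epsilon\,m_{j+1}(\theta_{j+1}).$$
Therefore $\epsilon^{c-1}\ge r/N\ge1/(32d)$. □

**Lower bound in Theorem 2.** Take $r=k$. For $s\in\{\kappa,1\}$, let $J_s$ consist of $\lfloor c/3\rfloor$ classes with the largest values of $M_j(s)$. At least $c/3$ classes lie outside $J_\kappa\cup J_1$. Fix such a class $i$ and a light node $v\in V_i$.

Let $X_s$ and $Y_s$ be the sums of $e^{sb_u}$ over the cross-class and the same-class neighbors of $v$, respectively. By Eq. (3), $Y_s\le8M_i(s)$.

Draw the coordinates $t_j$, $j\in J_s$, independently, with $\Pr(t_j=t)=\bar pt\Delta_{j,t}/M_j(s)$ for $t\ge k$. Here $\Delta$ is computed from $g(x)=e^{sx}$, so the law does not depend on $v$. Put $f_s(v)=\mathbb E_{\mathbf t}F_{J_s,\mathbf t}(v)\in[0,1]$. Then
$$X_s\ \ge\ \sum_{j\in J_s}M_j(s)\,\mathbb E_{\mathbf t}\frac{n_j(v,t_j)}{\bar pt_j}\ \ge\ M_i(s)f_s(v)\ \ge\ \tfrac18f_\kappa(v)f_1(v)\,Y_s .$$

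A maximum of two nonnegative numbers lies between half their sum and their sum. Hence
$$\lambda_v\ \ge\ \tfrac12\sum_sw_{v,s}X_s\ \ge\ \tfrac1{16}f_\kappa(v)f_1(v)\sum_sw_{v,s}Y_s\ \ge\ \tfrac1{16}f_\kappa(v)f_1(v)\,(1-\lambda_v).$$
It follows that $\lambda_v\ge f_\kappa(v)f_1(v)/17$. Averaging Lemma 2(b) over independent draws of $\mathbf t$ and $\mathbf t'$, and summing over the admissible classes $i$, gives
$$\Gamma\ \ge\ \frac{(1-h)^2}{3\cdot17\cdot9000}\ \ge\ 10^{-6}(1-h)^2 .\qquad\square$$

### A.3 Proofs of the Upper Bounds

**Lemma 4.** *If each $f_v\in[0,1]$ depends only on the edges incident to $v$, then $\operatorname{Var}\big(\sum_vf_v\big)\le2\sum_v\mathbb Ef_v$.*

*Proof.* Take the orthogonal decomposition $f_v-\mathbb Ef_v=\sum_Uf_{v,U}$ over nonempty sets $U$ of edge variables (Efron & Stein, 1981). The term $f_{v,U}$ vanishes unless every pair in $U$ contains $v$, which holds for at most two nodes $v$. Thus
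$$\operatorname{Var}\sum_vf_v=\sum_U\mathbb E\Big(\sum_vf_{v,U}\Big)^2\le2\sum_v\operatorname{Var}f_v\le2\sum_v\mathbb Ef_v .\qquad\square$$

**Upper bounds in Theorems 1 and 3.** If $|S|<c$, the bound $\Gamma\le1$ suffices. Otherwise let $s_1<\dots<s_c$ attain $\gamma=\gamma(S,c)$ in Eq. (2). For Theorem 1, take $\tau=2$ and $\delta=\delta_0$.

*Construction.* Put $A'=\max(32,16/\delta)$ and $m=A'/\tau$. If $\tau d\ge A'/h$, then $16\le m\le pN=hd$. Set
$$\epsilon=e^{-z}=(pN/m)^{-\gamma}\asymp(\tau d)^{-\gamma}.$$
Starting from $m_1=pN$ and $\beta_1=0$, define
$$\log m_{j+1}=\log m_j-z\,\frac{s_{j+1}+s_j}{s_{j+1}-s_j},\qquad\beta_{j+1}=\beta_j+\frac{2z}{s_{j+1}-s_j}.$$
Then $m_1\ge\dots\ge m_c=m$. Moreover,
$$(\log m_j+s\beta_j)-(\log m_{j+1}+s\beta_{j+1})=z\,\frac{s_j+s_{j+1}-2s}{s_{j+1}-s_j},$$
which is at least $z$ for $s\le s_j$ and at most $-z$ for $s\ge s_{j+1}$. Consequently,
$$m_je^{s_i\beta_j}\le\epsilon\,m_ie^{s_i\beta_i}\qquad(j\ne i).\tag{6}$$

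Independently of the edges, split $V_j$ into blocks of $k_j=\lceil m_j/p\rceil\le N$ nodes, the last one possibly incomplete. Note that $m_j\le pk_j\le2m_j$. Give the nodes of block $\ell=0,1,\dots$ the score $\beta_j-\ell/s_c$. Let the nodes of $V_i$ use slope $s_i$.

*Cross-class mass.* Fix $v\in V_i$. Let $X$ and $Y$ be the sums of $e^{s_ib_u}$ over its cross-class and same-class neighbors. They depend on disjoint sets of edges, and $\lambda_v\le X/Y$. By Eq. (6),
$$\mathbb EX\le\sum_{j\ne i}\frac{qk_je^{s_i\beta_j}}{1-e^{-s_1/s_c}}\lesssim\epsilon\,m_ie^{s_i\beta_i}.$$

Call a complete block of $V_i$ *good* if it contains at least $m_i/2$ neighbors of $v$. Blocks fail to be good independently, each with probability at most $e^{-pk_i/8}\le e^{-2}$. The self-loop only lowers this probability.

The first good block has index $\ell$ with probability at most $e^{-2\ell}$, and in that case $Y\ge\frac12m_ie^{s_i\beta_i-\ell}$. The complete blocks cover at least $N/2$ nodes, so no block is good with probability at most $e^{-pN/16}\le16/(pN)\le16\epsilon$. Therefore
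$$\mathbb E\lambda_v\lesssim\epsilon\sum_{\ell\ge0}e^{-\ell}+\epsilon\lesssim\epsilon .$$
Lemma 4 gives $\operatorname{Var}\Gamma\lesssim\epsilon/n$. Since $n\epsilon\ge n^{1-\gamma}\to\infty$, Chebyshev's inequality shows that $\Gamma\lesssim\epsilon$ w.h.p.

*Structural complexity.* If block $0$ is good for $v$, then Eq. (6) shows that every coefficient of $v$ is at most $2/m<\tau$. Let $Z$ be the number of remaining nodes. Each has at most $1/\tau$ coefficients of size at least $\tau$, so $\eta_\tau\le Z/\tau$. We have
$$\mathbb E[Z/\tau]\le\frac n\tau e^{-A'/(8\tau)}\le\frac{8n}{A'}\le\frac{\delta n}2,\qquad\operatorname{Var}(Z/\tau)\le\frac{2n}{\tau^2}e^{-A'/(8\tau)}\lesssim n,$$
where the variance bound uses Lemma 4. Thus $\eta_\tau\le\delta n$ w.h.p. Taking $A=\max(A'/h,\,c,\,2d_0)$ meets the requirements of both bounds in Theorem 3. □

**Upper bound in Proposition 1.** Apply Theorem 1 to $S=\{1,R,\dots,R^{c-1}\}$. Its exponent is $\frac{R-1}{(c-1)(R+1)}$, which exceeds $\gamma'$ for large $R$. □

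**Upper bound in Theorem 2.** Fix $\zeta\in(0,1)$ and let $R=\lceil\log(1/\zeta)/\underline p\rceil$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ with $c,h,\kappa,\zeta$ fixed, uniformly in $N$. Thus $\bar pR=O(1)$ and $R=O(N/d)$.

*Construction.* Choose distinct landmarks $u_1,\dots,u_R$ independently of the edges. A non-landmark node *succeeds* if it has an adjacent landmark and the earliest one belongs to its own class. Its failure probability $\phi_i$ depends only on its class $i$ and on the sequence of landmark classes.

Suppose this sequence is i.i.d. uniform. Then each landmark is independently a same-class neighbor with probability $p/c$ and a cross-class neighbor with probability $(c-1)q/c$. The mean of $\phi_i$ is therefore at most $1-h+(1-\underline p)^R\le1-h+\zeta$. Hence we can fix a sequence with
$$\frac1c\sum_i\phi_i\le1-h+\zeta .$$

Set $b_{u_t}=\frac2{1+\kappa}\log d-\bar pt/\zeta$, and $b_u=0$ for all other nodes. Every landmark has $e^{b}\asymp d^{2/(1+\kappa)}$. Successful nodes use slope $1$, and all other nodes use slope $\kappa$.

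*Slope $1$.* Condition on the earliest adjacent landmark of a successful node being $u_t$. The expected total weight of its other neighbors, divided by $e^{b_{u_t}}$, is at most
$$\sum_{x\ge1}\bar pe^{-\bar px/\zeta}+O\big(d^{1-2/(1+\kappa)}\big)\le\zeta+o(1).$$
This bounds the conditional expectation of $\lambda_v$.

*Slope $\kappa$.* For any non-landmark node $v$, the adjacent landmarks have expected total weight $O(d^{2\kappa/(1+\kappa)})=o(d)$ under slope $\kappa$. All other neighbors have weight $1$. In probability, $(h+o(1))d$ of them are in the class of $v$ and $(1-h+o(1))d$ are not. So the cross-class mass that $v$ would have under slope $\kappa$ converges in probability to $1-h$.

Together, these estimates give $\mathbb E\lambda_v\le\zeta+(1-h)\phi_i+o(1)$ for every non-landmark $v\in V_i$. The landmarks form an $o(1)$ fraction of the nodes, so
$$\mathbb E\Gamma\le(1-h)^2+2\zeta+o(1).$$
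Each $\lambda_v$ depends only on the edges at $v$, so $\operatorname{Var}\Gamma\le2/n$ by Lemma 4. Choosing $\zeta\le\varepsilon(1-h)^2/4$ and then $d_0$ large completes the proof. □
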